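\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Learning to Reciprocate: Optimal Coalition Stability without Money in D2D Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study device-to-device (D2D) caching among devices that value only the service they receive and cannot be paid. Requests and link conditions are drawn independently over time from an unknown distribution. We design a one-hop learning policy that stores whole files and under which no coalition can, by leaving, raise the expected savings of all its members by more than a factor $e/(e-1)$, up to an error $\tilde O(1/\sqrt T)$ after $T$ requests. This factor is optimal, even for a central planner who knows the distribution. With coded caches the policy attains the factor $4/3$, whereas exact stability is PPAD-hard. Some assumption on the requests is necessary: against an adversary, the best factor grows linearly with the number of devices.
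\end{abstract}

\section{Introduction}

In D2D caching, nearby devices serve each other's file requests and so avoid costly downloads from the base station (BS) \cite{femto}. The memory that makes this possible belongs to the users. A caching policy must therefore learn what to store and also give the owners a reason to take part.

Paschos, Destounis and Iosifidis \cite{source} addressed the first task with a distributed gradient policy that has no regret for the aggregate delivery cost. Later work gave regret lower bounds \cite{bhatt} and whole-file policies that attain a $1-1/e$ fraction of the best aggregate utility \cite{lead,mhaisen}. An aggregate objective, however, can sacrifice a device completely. Take two devices with unit caches and a free link. The first requests two files with probability $2/5$ each, and the second requests a third file with probability $1/5$. The optimum gives the second device nothing, although alone it could serve all of its own requests. The conclusion of \cite{source} asks how cooperation could be secured, through credits or through reciprocal sharing. We study reciprocal sharing, where service is the only reward.

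The standard requirement for such an arrangement is the \emph{core} with non-transferable utility: no group should be able to make all its members better off using only its own resources \cite{scarf}. Market-based methods reach the core when devices exchange a rival resource such as bandwidth \cite{wuzhang,georgiadis}. A cached file is different, since it serves many neighbors and a second copy within range may be useless. For public goods there are exact and approximate core algorithms \cite{fain,munagala,kroer,approxcore}, and an online mechanism with a logarithmic factor \cite{onyeze}. These divide a common budget among agents whose shares are given. In a D2D network, the bargaining power of a device depends on who can reach its cache, and in turn on their bargaining power. For privately owned shareable resources, existence is known in several models \cite{bhaskara,mori}, but computation can be PPAD-hard \cite{song}. For caching networks we know of no earlier polynomial-time algorithm, even a centralized one with known demand, that approximates the core within any constant factor.

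Our contributions are the following. \emph{(i)} We give a one-hop online policy that learns a $(1-1/e)$-approximate core outcome with whole files, and a $3/4$-approximate one with coded files (Theorem~\ref{th:main}). \emph{(ii)} We show that $1-1/e$ is optimal (Theorem~\ref{th:tight}). Thus, protecting all coalitions at once without payments has the same approximation threshold as maximizing the aggregate utility. For coded files, exact stability is PPAD-hard (Theorem~\ref{th:ppad}), so our whole-file guarantee cannot be obtained by computing a fractional core point and rounding it. \emph{(iii)} We show that against arbitrary requests no policy has a worst-case guarantee more than about four times that of not cooperating at all (Theorem~\ref{th:adv}).

The policy belongs to the family of proportional response dynamics \cite{wuzhang,branzei,cheung}, and it samples files by the Poisson rounding of \cite{dughmi}. The analysis draws on the link between public goods and Perron eigenvectors \cite{elliott} and on the logarithmic prices used for linear exchange markets \cite{jain}. It does not show convergence to an equilibrium. Instead, it shows that a coalition with a profitable deviation would force one of the policy's bounded variables to grow exponentially.

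\section{System Model}

\textbf{Network}. There is a set $\Ic$ of $I$ devices and a catalog of $N$ unit-size files, all held by the BS. Device $j$ has an integer cache size $C_j\geq1$, and $C=\max_jC_j$. Device $i$ downloads from the BS at cost $c_{i0}\le c^*$ and from a device $j$ in range at cost $c_{ij}\ge 0$, with $c_{ii}=0$. Links and costs may vary over time, as in \cite[Sec.~IV-D]{source}. Each device can ever reach at most $J$ devices, itself included.

\textbf{Requests}. In slot $t$, device $i_t$ requests file $n_t$. The link conditions are summarized by $v_t\in[0,1]^I$, where $v_t^j=(c_{i_t0}-c_{i_tj})_+/c^*$ if $j$ is currently in range, and $v_t^j=0$ otherwise. Unless stated otherwise, the triples $(i_t,n_t,v_t)$ are i.i.d.\ with an arbitrary unknown distribution. We let $q^*\le1$ be an upper bound on $\max_i\Pr(i_t=i)$.

\textbf{Caching}. With Maximum Distance Separable (MDS) codes, a placement is a point of
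\[
\Yc=\Big\{y\in[0,1]^{I\times N}\;\Big|\;\textstyle\sum_n y^{j,n}\le C_j,\ j\in\Ic\Big\}.
\]
A \emph{whole-file} placement is an integral point of $\Yc$. Before each request, a policy selects a lottery over placements, and the caches are drawn from it.

\textbf{Routing}. The requester collects coded chunks from the cheapest sources. Its normalized saving over the BS is
\[
g_t(y)=\max\Big\{\textstyle\sum_j v_t^jz^j\;\Big|\;0\le z^j\le y^{j,n_t},\ \sum_jz^j\le1\Big\}.
\]

\section{Problem Formulation}

A standard decomposition removes the link costs.

\begin{lemma}\label{lem:layer}
Let $A_t(\theta)=\{j:v_t^j>\theta\}$. Then
\[
g_t(y)=\int_0^1\min\Big\{1,\sum_{j\in A_t(\theta)}y^{j,n_t}\Big\}\,d\theta .
\]
\end{lemma}
\begin{proof}
Every routing satisfies $\sum_jv_t^jz^j=\int_0^1\sum_{j\in A_t(\theta)}z^j\,d\theta$, and this integrand is at most the one in the statement. Using the sources in decreasing order of $v_t^j$ gives equality for every $\theta$.
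\end{proof}

Let the requester draw $\theta$ uniformly from $[0,1]$. A request then becomes a triple $r=(i,n,A)$, where $A$ is the set of devices that can serve it. Write $q_r$ for its probability and $\Rc_i$ for the set of triples with requester $i$. The expected saving of $i$ per slot is
\[
U_i(y)=\sum_{r\in\Rc_i}q_r\min\{1,x_r(y)\},\qquad x_r(y)=\sum_{j\in A}y^{j,n}.
\]
For a lottery $Y$ we put $U_i(Y)=\E_{y\sim Y}U_i(y)$.

A coalition $S$ that leaves retains only its own caches. Its options are $\Yc_S=\{y\in\Yc:y^{j,n}=0\text{ for }j\notin S\}$.

\begin{definition}[Instability]
For $\rho\in(0,1]$, the $\rho$-instability of a lottery $Y$ is
\[
\Delta_\rho(Y)=\max_{\emptyset\ne S\subseteq\Ic}\ \max_{y\in\Yc_S}\ \min_{i\in S}\big(\rho\,U_i(y)-U_i(Y)\big)_+ .
\]
The stability regret of a policy is $R_T^\rho=\sum_{t=1}^T\Delta_\rho(Y_t)$.
\end{definition}

The condition $\Delta_1=0$ defines the core. Singletons test individual rationality, and $S=\Ic$ tests weak Pareto efficiency. The coalition knows $q$, may change from slot to slot, and may use codes even when the policy does not. It gains nothing from lotteries, because $U_i$ is concave. Our goal is sublinear $R_T^\rho$ for the largest possible $\rho$.

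\section{Distributed Reciprocal Caching Algorithm}

Each device keeps a score for every file and divides its memory in proportion to these scores. A requester hands a small fraction of its total score to the neighbors that offer the file. Devices that help others thus acquire influence over what is stored around them. Scores have no value of their own and never enter $U_i$.

\subsection{Pricing a Request}

When the neighbors jointly offer an amount $x$ of the file, each unit is rewarded at a rate $p(x)$. We use two choices, each with a factor $\rho$ and a hit function $G$. For whole files,
\[
\rho=1-1/e,\qquad G(x)=1-e^{-x},\qquad p(x)=e^{-x}.
\]
For coded files,
\[
\rho=\tfrac34,\quad G(x)=\min\{1,x\},\quad
p(x)=\begin{cases}1-x,&x\le\frac12,\\ 1/(4x),&x>\frac12.\end{cases}
\]
Let $h(x)=xp(x)$. In both cases $0<p\le1$ and $0\le h\le1/e$. The next lemma is the only other property of $p$ that we need. Logarithms are natural throughout.

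\begin{lemma}[Prices]\label{lem:price}
Let $x_1,\dots,x_t\ge0$. Let $\bar x$ and $\bar h$ be the arithmetic means of the $x_s$ and the $h(x_s)$, and let $\hat p$ be the geometric mean of the $p(x_s)$. Then
\[
G(\bar x)\ \ge\ \bar h+(\rho-\hat p)z\qquad\text{for all }z\in[0,1].
\]
\end{lemma}
\begin{proof}
It suffices to check $z=0$ and $z=1$. The first case holds because $h\le G$ and $G$ is concave. Let $z=1$.

For whole files $\hat p=e^{-\bar x}$, and the claim reduces to $\bar h\le1/e$.

For coded files $\bar h\le1/4$, which settles the case $\bar x\ge1$. For $\bar x<1$ we use
\begin{equation}\label{eq:point}
x-h(x)+\tfrac12\log(2p(x))\ge\tfrac14\qquad(x\ge0).
\end{equation}
On $[0,\frac12]$ the left side is $x^2+\frac12\log(2-2x)$. Its derivative is $2x-\frac1{2(1-x)}\le0$, and its value at $\frac12$ is $\frac14$. For $x>\frac12$, \eqref{eq:point} reads $\log(2x)\le2x-1$. Averaging \eqref{eq:point} and using $\log(2\hat p)\le2\hat p-1$ gives $\bar x-\bar h+\hat p\ge3/4$.
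\end{proof}

\subsection{Algorithm Design}

Algorithm~\ref{alg} states the Reciprocal Caching Policy (RCP). From its scores $w_t^{j,n}$ at the start of slot $t$, device $j$ derives its \emph{standing} $\lambda_t^j$, its \emph{offers} $a_t^{j,n}$, and their running averages:
\[
\lambda_t^j=\frac{\sum_nw_t^{j,n}}{C_j},\quad
a_t^{j,n}=\frac{w_t^{j,n}}{\lambda_t^j},\quad
\bar a_t^{j,n}=\frac1t\sum_{s\le t}a_s^{j,n}.
\]
The offers of $j$ sum to $C_j$.

\begin{algorithm}[t]
\small
\textbf{Input:} step $\gamma\in(0,1]$; initial scores $w_1^{j,n}=C_j/N$\;
\For{$t=1,\dots,T$}{
\emph{Whole files:} each of the $C_j$ memory cells of $j$ independently holds file $n$ with probability $\bar a_t^{j,n}/C_j$. \emph{Coded files:} $j$ stores $\min\{1,\bar a_t^{j,n}\}$ of file $n$\;
A request $(i,n,A)$ arrives. Device $i$ collects the offers of $A$ and computes $x=\sum_{j\in A}a_t^{j,n}$\;
Device $i$ multiplies all its scores by $\alpha=\max\{1-\gamma h(x)/C_i,\ 1/\lambda_t^i\}$\;
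Device $i$ announces $\gamma\lambda_t^ip(x)$, and each $j\in A$ adds $\gamma\lambda_t^ip(x)\,a_t^{j,n}$ to its score for file $n$\;
}
\caption{Reciprocal Caching Policy (RCP)}\label{alg}
\end{algorithm}

A request takes one number from each neighbor and one broadcast. Whole-file caches need not be refilled in every slot. By reservoir sampling \cite{vitter}, it suffices to redraw each cell from $a_t^j/C_j$ with probability $1/t$. Given the requests, this yields the same lottery $Y_t$, and device $j$ downloads at most $C_j(1+\log T)$ files in expectation.

In the whole-file version, request $r=(i,n,A)$ is missed with probability $\prod_{j\in A}(1-\bar a_t^{j,n}/C_j)^{C_j}\le e^{-x_r(\bar a_t)}$. In the coded version, the fraction served is $\min\{1,x_r(\bar a_t)\}$. In both,
\begin{equation}\label{eq:hit}
U_i(Y_t)\ge\sum_{r\in\Rc_i}q_r\,G\big(x_r(\bar a_t)\big).
\end{equation}

\subsection{Performance Guarantees}

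Fix $\delta\in(0,1)$, and put $W=CI+T$ and $L=3+\log(IN^2W/\delta)$.

\begin{theorem}[Stability of RCP]\label{th:main}
Let $\rho=1-1/e$ for whole files and $\rho=3/4$ for coded files. With probability at least $1-\delta$, for all $t\le T$,
\begin{equation}\label{eq:main}
\Delta_\rho(Y_t)\le\frac{CL}{\gamma t}+5\gamma LJq^*.
\end{equation}
For $\gamma=\min\{1,\sqrt{C/(Jq^*T)}\}$ this gives
\begin{align*}
\Delta_\rho(Y_T)&\le6L\sqrt{CJq^*/T},\\
R_T^\rho&\le(6+\log T)L\sqrt{CJq^*T}.
\end{align*}
\end{theorem}

If the devices are equally active, each has issued about $\tau=T/I$ requests, and the error per request of a device is at most $6L\sqrt{CJ/\tau}$. For given $C$ and $J$, the network and catalog sizes enter only through a logarithm.

The proof uses two lemmas. Fix $t$. For a request $r$, let $\bar h_r$ and $\hat p_r$ be the means of Lemma~\ref{lem:price} for the sequence $x_r(a_1),\dots,x_r(a_t)$. Let $\hat\lambda^j$ be the geometric mean of $\lambda_1^j,\dots,\lambda_t^j$. Define
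\begin{gather*}
H_j=\sum_{r\in\Rc_j}q_r\bar h_r,\qquad B_j=(1+\gamma)H_j+\frac{C_jL}{\gamma t},\\
\eta=4L\gamma,\quad\phi(u)=\frac{\log(1+\eta u)}{\eta},\quad\phi_{ij}=\phi(\hat\lambda^i/\hat\lambda^j).
\end{gather*}
The first lemma says that no score earns at a rate much above the rate at which its owner spends.

\begin{lemma}[Bounded growth]\label{lem:growth}
With probability at least $1-\delta$, for all $t\le T$, all devices $j$ and all files $n$,
\begin{equation}\label{eq:growth}
\sum_{r=(i,n,A):\,j\in A}q_r\,\hat p_r\,\phi_{ij}\le\frac{B_j}{C_j},
\end{equation}
where the sum ranges over $i$ and $A$.
\end{lemma}
\begin{proof}
\emph{The scores are bounded.} The choice of $\alpha$ keeps every standing at least $1$. In one slot the sum of all scores changes by $\gamma\lambda^ih(x)-(1-\alpha)C_i\lambda^i$. This is zero if $\alpha=1-\gamma h(x)/C_i$. Otherwise it equals $\gamma\lambda^ih(x)-C_i(\lambda^i-1)\le\gamma h(x)\le1$. Hence all scores and standings are at most $W$ up to slot $T+1$.

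\emph{A supermartingale.} Fix $j,n$ and write $w_s=w_s^{j,n}$. Let $D_s=1-\E_s[w_s/w_{s+1}]$, where $\E_s$ conditions on the requests before slot $s$. Since $(1-D)e^D\le1$, the process
\[
\frac{w_1}{w_{t+1}}\exp\Big(\sum_{s\le t}D_s\Big)
\]
is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality it stays below $IN/\delta$ except with probability $\delta/(IN)$. Take a union bound over $(j,n)$. As $w_1\ge1/N$ and $w_{t+1}\le W$, with probability at least $1-\delta$,
\begin{equation}\label{eq:drift}
\sum_{s\le t}D_s\le L\qquad\text{for all }j,\ n\text{ and }t\le T.
\end{equation}

\emph{The drift.} We have $w_{s+1}/w_s=\alpha+b$, where we set $\alpha=1$ if $j$ is not the requester. Here $b=\gamma p(x)\lambda_s^i/\lambda_s^j$ if the request is $(i,n,A)$ with $j\in A$, and $b=0$ otherwise. Since $\alpha+b\ge\alpha(1+b)$,
\[
1-\frac1{\alpha+b}\ \ge\ \frac b{1+b}-\Big(\frac1\alpha-1\Big).
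\]
If $j$ is the requester, then $1-\alpha\le\gamma h(x)/C_j\le\gamma/2$, and so $1/\alpha-1\le(1+\gamma)\gamma h(x)/C_j$. Also $0\le b\le W$, and on this interval
\[
\frac b{1+b}\ge\frac{\log(1+4Lb)}{4L}=\gamma\,\phi(b/\gamma).
\]
Indeed, $4Lb/(1+b)-\log(1+4Lb)$ vanishes at $0$, increases up to $b=4L-2$ and then decreases. At $b=W$ it is at least $2L-\log(1+4L)-\log W\ge0$, because $L\ge\max\{3,\log W\}$. Taking expectations,
\begin{align*}
\frac{D_s}{\gamma}\ \ge{}&\sum_{r=(i,n,A):\,j\in A}q_r\,\phi\Big(p\big(x_r(a_s)\big)\frac{\lambda_s^i}{\lambda_s^j}\Big)\\
&-\frac{1+\gamma}{C_j}\sum_{r\in\Rc_j}q_r\,h\big(x_r(a_s)\big).
\end{align*}

\emph{Averaging.} The map $u\mapsto\phi(e^u)$ is convex, so the mean over $s\le t$ of each $\phi$-term is at least $\phi(\hat p_r\hat\lambda^i/\hat\lambda^j)$. This is at least $\hat p_r\phi_{ij}$, since $\phi$ is concave, $\phi(0)=0$ and $\hat p_r\le1$. Now \eqref{eq:drift} gives \eqref{eq:growth}.
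\end{proof}

Inequality \eqref{eq:growth} limits what each cache can \emph{supply}, weighted by the standings. The next lemma turns this into a limit on what some member of any coalition can \emph{receive}. The standings disappear, because their logarithms cancel around a circulation.

\begin{lemma}[Circulation]\label{lem:circ}
Let $S\ne\emptyset$, and let $(M_{ij})_{i,j\in S}$ be a nonnegative matrix with row sums $m_i\le q^*$ and at most $J$ nonzero entries per row. If $\sum_{i\in S}M_{ij}\phi_{ij}\le B_j$ for every $j\in S$, then $m_i\le B_i+\eta Jq^*$ for some $i\in S$.
\end{lemma}
\begin{proof}
We may assume $0<B_i<m_i$ for all $i\in S$. In particular, $M_{ij}\phi_{ij}\le B_j\le q^*$. Let $\pi$ be a stationary distribution of the stochastic matrix $(M_{ij}/m_i)$. No transition leaves the support of $\pi$, and we restrict all indices to it. Put $\kappa_i=\pi_i/m_i>0$ and $\mu_{ij}=\kappa_iM_{ij}$. Both marginals of $\mu$ equal $\pi$, so
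\begin{equation}\label{eq:cancel}
\sum_{i,j}\mu_{ij}\log\frac{\kappa_j\hat\lambda^i}{\kappa_i\hat\lambda^j}=0.
\end{equation}
From $\phi(u)\ge u/(1+\eta u)$ we get $\log\phi(u)\ge\log u-\eta\phi(u)$. Using this, $u\ge1+\log u$ and \eqref{eq:cancel},
\begin{align*}
\sum_j\kappa_jB_j&\ge\sum_{i,j}\mu_{ij}\frac{\kappa_j}{\kappa_i}\phi_{ij}\\
&\ge\sum_{i,j}\mu_{ij}\Big(1+\log\frac{\kappa_j\hat\lambda^i}{\kappa_i\hat\lambda^j}-\eta\phi_{ij}\Big)\\
&=\sum_i\kappa_i\Big(m_i-\eta\sum_jM_{ij}\phi_{ij}\Big)\\
&\ge\sum_i\kappa_i(m_i-\eta Jq^*).
\end{align*}
Hence $B_i\ge m_i-\eta Jq^*$ for some $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume the event of Lemma~\ref{lem:growth}. Fix $t$, a coalition $S$ and $y\in\Yc_S$. For each $r=(i,n,A)$, split $z_r=\min\{1,x_r(y)\}$ as $\sum_jz_{rj}$, where $0\le z_{rj}\le y^{j,n}$ and $z_{rj}=0$ unless $j\in A\cap S$. For $i,j\in S$ let
\[
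M_{ij}=\sum_{r\in\Rc_i}q_r\hat p_rz_{rj},\qquad\text{so that}\quad m_i=\sum_{r\in\Rc_i}q_r\hat p_rz_r\le q^*.
\]
Each row has at most $J$ nonzero entries. Multiplying \eqref{eq:growth} by $y^{j,n}$ and summing over $n$ gives $\sum_iM_{ij}\phi_{ij}\le B_j$. By Lemma~\ref{lem:circ} and $H_i\le q^*$, some $i\in S$ satisfies
\[
m_i-H_i\le\gamma q^*+\frac{CL}{\gamma t}+4\gamma LJq^*.
\]
On the other hand, \eqref{eq:hit} and Lemma~\ref{lem:price} give
\begin{align*}
U_i(Y_t)&\ge\sum_{r\in\Rc_i}q_r\big(\bar h_r+(\rho-\hat p_r)z_r\big)\\
&=\rho\,U_i(y)-(m_i-H_i).
\end{align*}
This proves \eqref{eq:main}. If $C\le Jq^*T$, the other two bounds follow by substituting $\gamma$ and summing over $t$. Otherwise they follow from $\Delta_\rho\le q^*\le\sqrt{CJq^*/T}$.
\end{proof}

\subsection{Extensions}

\textbf{No additive error}. When $q$ is given explicitly, RCP can be run on simulated requests. Discard the requests with $A=\emptyset$, and rescale so that all devices with remaining requests are equally active. This multiplies each $U_i$ by a constant. Because $c_{ii}=0$, a nonempty $A$ contains the requester, so an active device can secure $1/(IN)$ alone. For $\epsilon\le1$, instability at most $\epsilon/(4IN)$ therefore implies $U_i(Y)\ge1/(4IN)$ for each active $i$. In time polynomial in the input size and $1/\epsilon$, we obtain with high probability a lottery on which no coalition improves, for all its members, by a factor above $(1+\epsilon)/\rho$.

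\textbf{Arbitrary outsiders}. For $j\in S$, requests from outside $S$ contribute nonnegative terms to $D_s$, and the proof of Theorem~\ref{th:main} discards them. With caches drawn afresh in each slot, the guarantee for $S$ thus needs only that each request type of a member has conditional probability $q_r$ in every slot. The remaining requests may be adversarial.

\textbf{Stability in hindsight}. Run RCP for $\lceil\sqrt T\rceil$ slots, and then draw independently from its last lottery. For a fixed network, Lemma~\ref{lem:layer} involves finitely many frequencies, so the law of large numbers applies uniformly in $y$. With probability at least $1-\delta-o(1)$, every $S$ and $y\in\Yc_S$ then has a member $i$ with
\begin{equation}\label{eq:hind}
\sum_{t:\,i_t=i}g_t(y_t)\ \ge\ \rho\sum_{t:\,i_t=i}g_t(y)-o(T),
\end{equation}
where $y_t$ is the placement drawn in slot $t$.

\section{Limits of Reciprocity}

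The bounds below also apply to centralized policies. All links in range are free and $c_{i0}=c^*$, so we specify the triples $(i,n,A)$ directly.

\subsection{Whole Files}

\begin{theorem}[Optimality of $1-1/e$]\label{th:tight}
Fix $\rho>1-1/e$.

(a) In some network, $\Delta_\rho$ is bounded away from zero over all whole-file lotteries. Every whole-file policy then has $R_T^\rho=\Omega(T)$.

(b) Suppose that coalitions are also restricted to whole files. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm that is given $q$, and runs in time polynomial in the input size and $1/\epsilon$, can find and sample a whole-file lottery of instability at most $\epsilon$.
\end{theorem}
\begin{proof}
(a) Take $I=N^3$ unit caches. The requester and the file are independent and uniform, and $A$ consists of the requester and $N-1$ other devices chosen uniformly. Storing $1/N$ of every file everywhere serves all requests.

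Now fix a whole-file placement and a requester. Its own cache yields a hit with probability at most $1/N$. The other members of $A$ can be coupled with $N-1$ independent uniform devices, except with probability $N^2/I=1/N$. By concavity, these yield a hit with probability at most $1-(1-1/N)^{N-1}\le1-1/e$. Taking $S=\Ic$ gives $\Delta_\rho\ge(\rho-1+1/e-2/N)/I$, which is positive for large $N$.

(b) Consider partitioning items among bidders with explicitly given coverage valuations so as to maximize the total value. This is NP-hard to approximate within any constant above $1-1/e$ \cite{khot}. Regard the items as unit caches and the bidders as files. Each ground element of bidder $n$ gives a pair $(n,A)$, where $A$ is the set of items that cover it. Take $M$ disjoint copies of the instance. A request is $(i,n,A\cup\{i\})$, where $i$ is uniform over all devices and, independently, $(n,A)$ is uniform over all pairs.

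Let $F(y)$ be the fraction of pairs covered by a whole-file placement $y$. A device's own cache matters in one copy only, so $F(y)\le I\,U_i(y)\le F(y)+1/M$ for every $i$. Stability against $S=\Ic$ gives $\E F\ge\rho\max F-1/M-I\epsilon$. Choose $M$ and $1/\epsilon$ polynomially large. The best copy among repeated samples then beats the threshold $1-1/e$ by a constant, with high probability.
\end{proof}

\subsection{Coded Files}

With codes, the utilities are concave and monotone, so the game is balanced and its core is nonempty \cite{scarf}. Minimizing the aggregate cost is a convex problem \cite{source}. Finding a core point is much harder. Our proof combines the replication argument of \cite{debreu,anderson} with price gadgets in the style of \cite{chen}.

\begin{theorem}[Exact stability]\label{th:ppad}
Given $q$ explicitly and $1/\epsilon$ in unary, it is PPAD-hard to compute $y\in\Yc$ with $\Delta_1(y)\le\epsilon$.
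\end{theorem}
\begin{proof}
\emph{Step 1: thresholds.} In \textsc{Pure-Circuit}, each node is the output of one gate and must receive a value in $\{0,1,\bot\}$. A NOT or NOR gate must output $1$ if all its inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output must be Boolean, and both must copy a Boolean input. The problem is PPAD-complete even with in- and out-degrees at most two \cite[Cor.~2.3]{pure}.

Give each node a threshold $\theta_v=1/3$. Subdivide the two edges of each PURIFY gate by new nodes with thresholds $1/3$ and $2/3$. Let $V$ be the resulting node set, $P(v)$ the in-neighbors of $v$, and $d_v$ its out-degree. It suffices to find $\xi\in[0,1]^V$ such that, with $\sigma_v=\sum_{u\in P(v)}\xi_u$,
\begin{equation}\label{eq:gate}
\begin{aligned}
\sigma_v\le\theta_v-0.1&\ \Rightarrow\ \xi_v\ge0.9,\\
\sigma_v\ge\theta_v+0.1&\ \Rightarrow\ \xi_v\le0.1.
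\end{aligned}
\end{equation}
Reading $\xi_v\le0.1$ as $0$, $\xi_v\ge0.9$ as $1$, and other values as $\bot$ then satisfies all gates.

\emph{Step 2: a market.} The goods are $V\cup\{0\}$. There are $m=2|V|$ traders, with endowments $\omega_k$ and additive utilities $u_k$. Everyone values good $0$ at $1$ per unit. Seller $v$ owns $d_v+0.02$ units of good $v$ and values it at $1$ per unit. Buyer $v$ owns $|P(v)|+0.02+0.01\theta_v$ units of good $0$. It values good $v$ at $1.01$ per unit, and each good in $P(v)$ at $2$ per unit up to one unit. Holdings of no value are discarded and count as unsold.

Consider an equilibrium with prices $\pi$ and $\pi_0=1$: bundles are optimal and jointly feasible, and goods of positive price are sold out. Then $\pi_v\le1.01$, since otherwise at most $d_v$ units are demanded. Hence the amount $\ell_v$ that buyer $v$ would have left after buying one unit of each good in $P(v)$ is positive. It follows that $\pi_v\ge1$, since otherwise the seller keeps its stock while the buyer also demands some.

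Write $\pi_v=1+0.01\xi_v$. Every buyer now takes one unit of each input. This leaves $0.02$ units of good $v$, and $\ell_v=0.02+0.01(\theta_v-\sigma_v)$. If $\xi_v<1$, buyer $v$ spends all of $\ell_v$ on good $v$, so $\ell_v\le0.0202$ and $\sigma_v\ge\theta_v-0.02$. If $\xi_v>0$, the seller keeps nothing, so $\ell_v>0.02$ and $\sigma_v<\theta_v$. Thus \eqref{eq:gate} holds with slack.

\emph{Step 3: a network.} Cap the uncapped valuations at $K=10m$ units. Let $\zeta$ be a sufficiently small constant times $m^{-2}$. Represent each trader by $Q$ groups of $M$ devices, for polynomially large $Q$ and $M$. Each device has a cache of $300$ times its trader's endowment, which is an integer below $900$. One unit of a good corresponds to $300M$ memory cells of its owners.

If a trader values a good at $c$ per unit up to $d$ units, give each of its groups $300Md$ separate files. Each member requests each of these with probability $c/Z$, where $Z$ is a normalizer. The set $A$ consists of the requester and all devices whose trader owns that good.

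A placement gives each group a bundle $x$, namely the memory that the owners of each good devote to the group's files for that good, truncated at the caps. In units of $300M/Z$, a member's utility is at most $u_k(x)+6/M$, where the last term accounts for its own cache. Conversely, a set of groups can realize any redistribution of its endowments by spreading memory evenly over the files. So, for inverse-polynomial $\epsilon$, $\Delta_1(y)\le\epsilon$ implies that no set of groups can redistribute its endowments so that each gains more than $\zeta$ in $u_k$.

\emph{Step 4: prices.} Let $\bar x_k$ be the mean bundle of trader $k$'s groups. Then $\sum_k\bar x_k\le\sum_k\omega_k$, and all coordinates are at most $3m$. By concavity and Markov's inequality, an $\Omega(\zeta/m)$ fraction of these groups have utility at most $u_k(\bar x_k)+\zeta$. Choose $Q$ so that there are at least $R=\lceil3m/\zeta\rceil$ of them. Define the convex sets
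\[
X_k=\{x\in[0,K]^{V\cup\{0\}}:u_k(x)\ge u_k(\bar x_k)+3\zeta\}.
\]
Suppose a convex combination $\sum_k\mu_k(x_k-\omega_k)$, with $x_k\in X_k$, had all coordinates at most $-\zeta$. Take $\lfloor\mu_kR\rfloor$ of the above groups for each $k$ and give them $x_k$. This set is nonempty, its excess demand for each good is at most $-R\zeta+3m\le0$, and every group gains at least $2\zeta$. This contradicts Step 3. The minimax theorem therefore gives a probability vector $\pi$ with
\begin{equation}\label{eq:sep}
\pi\cdot(x-\omega_k)\ge-\zeta\qquad\text{for all }k\text{ and }x\in X_k.
\end{equation}
Such a $\pi$ can be found by linear programming.

Adding $3\zeta$ units of good $0$ to $\bar x_k$ in \eqref{eq:sep} gives $\pi\cdot(\bar x_k-\omega_k)\ge-4\zeta$. These $m$ terms sum to minus the value of the unsold goods. Hence that value, and the overspending of each trader, are at most $4m\zeta$. Next, replace a trader's holding $b$ of good $v$ by $2b+3\zeta$ units of good $0$. Then \eqref{eq:sep} gives $(\pi_v-2\pi_0)b=O(m\zeta)$. At most four traders hold good $v$ and its supply is at least $0.02$, so $\pi_v\le2\pi_0+O(m\zeta)$. Summing over $v$ gives $\pi_0=\Omega(1/m)$. After rescaling to $\pi_0=1$, all prices are at most $3$, all holdings are at most $10$, and all the errors above are at most some $\nu=O(m^2\zeta)$.

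\emph{Step 5: decoding.} Let $\xi_v$ be $100(\pi_v-1)$, clipped to $[0,1]$. We claim that \eqref{eq:gate} holds once $\nu$ is below an absolute constant. Otherwise there is a sequence of instances and violating nodes with $\nu\to0$. The argument of Step 2 for one node involves only a neighborhood of bounded size. Pass to a subsequence on which this neighborhood is fixed and its prices and bundles converge.

In the limit, goods of positive price are sold out and each bundle is affordable. Moreover, every strictly better bundle with coordinates at most $20$ costs at least the trader's income. If the income is positive, such a bundle cannot be affordable, since it could be scaled down slightly. By concavity the trader's bundle is then optimal. Buyers have positive income, which forces positive prices and hence positive income for sellers. So Step 2 applies to the limit, and its slack contradicts the violation.
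\end{proof}

\subsection{Arbitrary Requests}

The aggregate cost can be learned for every request sequence \cite{source}. Stability cannot, even in the hindsight form \eqref{eq:hind}. A related obstruction for long-term fairness appears in \cite{salem}.

\begin{theorem}[Adversarial requests]\label{th:adv}
Let $I\ge3$ be odd and $\rho>4I/(I^2-1)$. Consider $I$ unit caches that are always in range of each other, and a sufficiently large catalog. For every policy, coded or not, an adaptive adversary can ensure the following with probability tending to one as $T\to\infty$. For some $S$ and $y\in\Yc_S$, every $i\in S$ has
\[
\sum_{t:\,i_t=i}\big(\rho\,g_t(y)-g_t(y_t)\big)\ge cT,
\]
where $c>0$ depends only on $I$ and $\rho$.
\end{theorem}
\begin{proof}
Write $I=2m-1$ and let the files be the strings in $\{1,\dots,m\}^{m+1}$. There are $m$ phases of $\tau=T/m$ slots; rounding affects only $O(1)$ slots. At the start of phase $k$, a prefix $s_1\cdots s_{k-1}$ has been fixed and $k-1$ devices have retired. Label $m$ of the other devices $1,\dots,m$. In each slot a uniform file with the current prefix is requested, by the device whose label is the file's $k$-th symbol. At the end of the phase, the labeled device with the least total saving so far retires and makes no more requests. Its label becomes $s_k$.

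Put $b_k=m^{m+1-k}$. In phase $k$ the file is uniform over $mb_k$ possibilities, so the expected saving per slot is at most $I/(mb_k)$. By Azuma's inequality, the total saving in phases $1,\dots,k$ is at most $\tau I/((m-1)b_k)+o(T)$ with probability tending to one. The $k$-th retired device therefore saves at most
\[
\frac{I}{m(m-1)}\cdot\frac{\tau}{b_k}+o(T)=\frac{4I}{I^2-1}\cdot\frac\tau{b_k}+o(T).
\]
Let $S$ consist of the $m$ retired devices, and let $y$ store the $m$ files with prefix $s_1\cdots s_m$. With probability tending to one, every possible file of phase $k$ is requested $\tau/(mb_k)+o(T)$ times in that phase. The requests for the files in $y$ all come from the $k$-th retired device, which would thus save at least $\tau/b_k-o(T)$ under $y$.
\end{proof}

In this network, a device that ignores the others and runs a single-cache no-regret policy \cite{noregret} already achieves $\rho=1/I$, because $\frac1I\sum_jy^j$ fits in its own cache. The best possible $\rho$ against an adversary is therefore $\Theta(1/I)$.

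\section{Conclusions}

Under i.i.d.\ demand and mobility, devices can learn from one-hop messages a way of sharing their caches that is approximately stable against every coalition, without payments. For whole files the factor $1-1/e$ is the best possible. For coded files we have not determined the best efficiently attainable factor: it is at least $3/4$, and exact stability is PPAD-hard. Our guarantee concerns the decision to stay or leave, and assumes that participants execute the protocol faithfully. Making it robust to falsified scores or requests remains open.

\begin{thebibliography}{99}
\footnotesize
\bibitem{femto} N. Golrezaei, A. F. Molisch, A. G. Dimakis, and G. Caire. Femtocaching and device-to-device collaboration: A new architecture for wireless video distribution. \emph{IEEE Commun. Mag.}, 2013.
\bibitem{source} G. S. Paschos, A. Destounis, and G. Iosifidis. Learning to cooperate in D2D caching networks. arXiv:1905.01530, 2019.
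\bibitem{bhatt} R. Bhattacharjee, S. Banerjee, and A. Sinha. Fundamental limits of online network-caching. arXiv:2003.14085, 2020.
\bibitem{lead} D. Paria and A. Sinha. LeadCache: Regret-optimal caching in networks. \emph{NeurIPS}, 2021.
\bibitem{mhaisen} N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis. Optimistic no-regret algorithms for discrete caching. arXiv:2208.06414, 2022.
\bibitem{scarf} H. E. Scarf. The core of an $N$ person game. \emph{Econometrica}, 1967.
\bibitem{wuzhang} F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. \emph{STOC}, 2007.
\bibitem{georgiadis} L. Georgiadis, G. Iosifidis, and L. Tassiulas. Exchange of services in networks: Competition, cooperation, and fairness. \emph{SIGMETRICS}, 2015.
\bibitem{fain} B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. arXiv:1610.03474, 2016.
\bibitem{munagala} K. Munagala, Y. Shen, K. Wang, and Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. \emph{SODA}, 2022.
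\bibitem{kroer} C. Kroer and D. Peters. Computing Lindahl equilibrium for public goods with and without funding caps. arXiv:2503.16414, 2025.
\bibitem{approxcore} Approximating the core: Algorithms, hardness, and applications to pluralistic alignment. arXiv:2612.10875, 2026.
\bibitem{onyeze} C. Onyeze, D. X. Lin, S. Banerjee, and \'E. Tardos. Dynamic allocation of public goods with approximate core equilibria. arXiv:2511.04817, 2025.
\bibitem{bhaskara} A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala, and G. S. Sankar. Data exchange markets via utility balancing. arXiv:2401.13053, 2024.
\bibitem{mori} J. C. Mart\'inez Mori and A. Toriello. Linear production games with non-transferable utilities. arXiv:2506.05251, 2025.
\bibitem{song} J. Song, P. Kulkarni, P. Shahkar, and B. R. Chaudhury. On the existence and complexity of core-stable data exchanges. arXiv:2509.16450, 2025.
\bibitem{branzei} S. Br\^anzei, N. R. Devanur, and Y. Rabani. Proportional dynamics in exchange economies. arXiv:1907.05037, 2019.
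\bibitem{cheung} Y. K. Cheung, R. Cole, and Y. Tao. Proportional response dynamics in gross substitutes markets. arXiv:2506.02852, 2025.
\bibitem{dughmi} S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. \emph{STOC}, 2011.
\bibitem{elliott} M. Elliott and B. Golub. A network approach to public goods. \emph{J. Political Economy}, 2019.
\bibitem{jain} K. Jain. A polynomial time algorithm for computing an Arrow--Debreu market equilibrium for linear utilities. \emph{SIAM J. Comput.}, 2007.
\bibitem{vitter} J. S. Vitter. Random sampling with a reservoir. \emph{ACM Trans. Math. Softw.}, 1985.
\bibitem{khot} S. Khot, R. J. Lipton, E. Markakis, and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. \emph{Algorithmica}, 2008.
\bibitem{debreu} G. Debreu and H. Scarf. A limit theorem on the core of an economy. \emph{Int. Economic Review}, 1963.
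\bibitem{anderson} R. M. Anderson. An elementary core equivalence theorem. \emph{Econometrica}, 1978.
\bibitem{chen} X. Chen, D. Dai, Y. Du, and S.-H. Teng. Settling the complexity of Arrow--Debreu equilibria in markets with additively separable utilities. \emph{FOCS}, 2009.
\bibitem{pure} A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149, 2022.
\bibitem{salem} T. Si Salem, G. Iosifidis, and G. Neglia. Enabling long-term fairness in dynamic resource allocation. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2022.
\bibitem{noregret} G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis. Learning to cache with no regrets. \emph{INFOCOM}, 2019.
\end{thebibliography}
\end{document}
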